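# Universal Induction with a Late Clock or The Four Kinds of Recursive Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A total learning system needs an oracle in order to predict all recursive bit sequences, unless the generator also sends clock signals. We ask what happens if these time stamps arrive late, according to a nondecreasing recursive schedule. The main result, the clock-delay theorem, states that the class of oracles which permit universal prediction takes exactly four values, and that the same holds if the number of errors must be recursively bounded in the program length. Without time stamps the oracle has to be high or PA, and an error bound forces it to be PA. With bounded delay a recursively traceable oracle suffices, and it makes at most $\ell+O(\log^2\ell)$ errors on every generator of length $\ell$. As long as every stamp arrives eventually, this bound is attained by an oracle which is not PA. Finally, we determine the recursively enumerable oracles which suffice in each case. For a bounded delay which is not eventually zero, those which attain a recursive error bound are exactly the superhigh ones.

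## 1 Introduction

A learning system is universal if it makes only finitely many prediction errors on each bit sequence printed by a program. The mixture of all such programs in the style of R. J. Solomonoff [11] is universal, and it makes at most $\ell$ errors on a program of length $\ell$. By the diagonal argument of H. Putnam [10], however, no total recursive system is universal.

J. Zimmermann and A. B. Cremers [13] attribute this obstacle to the unknown running time of the generator. Their systems learn every sequence whose generator has a provable time bound. They also observe that the obstacle disappears if the generator emits a clock signal at each transition. This requires the learner to know the time spent on a bit before that bit is revealed. An observer who reads a log book finds out the time only together with the bit, or later still. This suggests three questions:

1. Does a late clock remove any of the incomputability of universal induction?
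2. How does the answer depend on the size of the delay?
3. What more is needed to keep an error bound like Solomonoff's?

We measure incomputability by the oracles which compute a total universal system. For deterministic generators and nondecreasing recursive schedules, there turn out to be four kinds of delay. Already a delay of one bit makes an oracle necessary. But this oracle can be recursively traceable, so that it computes no time bound beyond the recursive ones and no completion of arithmetic.

The closest earlier results concern learning without a clock. A theorem of C. G. Jockusch [3] implies that a universal system then requires an oracle which is high or PA. N. Greenberg, J. S. Miller and A. Nies [2] show that majorizing the optimal enumerable supermartingale requires a PA oracle, and their argument carries over to error bounds. These results supply the last of our four cases. Oracles for the identification of programs in the limit are studied in [1]. H. Papazov and N. Flammarion [9] show that observed running times allow the identification of all total recursive functions without an oracle. A conjectured program need not halt, so this does not yield a total predictor. To our knowledge, the two intermediate cases and the classification are new.

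## 2 Generators and Oracles

### 2.1 Programs and Their Clocks

As in [13], programs are binary strings executed by a fixed monotone universal machine $U$. We use two properties of $U$. The set of programs is decidable, and every algorithm printing a finite or infinite bit stream can be effectively compiled into a program printing the same stream. No assumption about efficiency is needed.

A program is a *generator* if it prints infinitely many bits. Otherwise it *stalls*. The *time stamp* $G_p(n)$ is the number of transitions which $p$ needs to print $n$ bits. We put $G_p(0)=0$, and $G_p(n)=\infty$ if the $n$th bit never appears. The relation $G_p(n)=t$ is decidable for finite $t$.

By the recursion theorem with parameters, an algorithm may refer to the program $p$ into which it is compiled. After printing $n$ bits, it can therefore find $G_p(1),\dots,G_p(n)$ by simulating $U$.

### 2.2 Strong and Weak Oracles

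We identify finite objects with natural numbers, write $\varphi_e$ for the $e$th partial recursive function, and take logarithms to base 2. The following notions are standard [8].

- A set $A$ is *high* if $\emptyset''\le_T A'$, or equivalently if it computes a function dominating all total recursive functions. It is *superhigh* if $\emptyset''\le_{tt}A'$.
- A total function $F$ is *DNR* if $F(x)\ne\varphi_x(x)$ whenever $\varphi_x(x)$ is defined. A set is *PA* if it computes a $\{0,1\}$-valued DNR function. Equivalently, it computes a total extension of every $\{0,1\}$-valued partial recursive function. The set $\emptyset'$ is PA.
- A set $A$ is *hyperimmune-free* if every total $F\le_T A$ is majorized by a recursive function. Such a set is not high.
- A set $A$ is *recursively traceable* [12] if for every total $F\le_T A$ there is a recursive sequence of explicitly listed finite sets $T(n)$ with $F(n)\in T(n)$ and $|T(n)|\le n+1$. Such a set is hyperimmune-free.

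We will use three known facts.

**(F1)** A set computes a list of infinite bit sequences containing all recursive ones iff it is high or PA [3].

**(F2)** A recursively enumerable (r.e.) set which computes a DNR function computes $\emptyset'$ (Arslanov's completeness criterion, see [8]).

**(F3)** There is a high r.e. set which is not superhigh [7].

## 3 Learning Systems with Time Stamps

We first specify when the stamps become available.

**Definition 1.** A *schedule* is a nondecreasing recursive function $r:\mathbf N\to\mathbf N$ with $r(n)\le n$. Its *delay* is $n-r(n)$. The schedule has

- *type 0* if the delay is $0$ for almost all $n$,
- *type 1* if the delay is bounded and infinitely often positive,
- *type 2* if both the delay and $r$ are unbounded,
- *type 3* if $r$ is bounded.

Every schedule has exactly one type. When predicting bit $n$, the learner will know the first $r(n)$ stamps. The clock signals of [13] correspond to $r(n)=n$, and the asynchronous framework to $r(n)=0$. The schedules $n-1$ and $\lfloor n/2\rfloor$ have types 1 and 2.

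**Definition 2.** A *learning system for $r$* is a total $\{0,1\}$-valued function $\Lambda$ on the set of all *records*
$$(x;\,t_1,\dots,t_{r(n)}),\qquad n\ge1,\quad x\in\{0,1\}^{n-1},\quad t_i\in\mathbf N .$$
We put $t_0=0$. The $n$th record of a program $p$ consists of its first $n-1$ bits and the stamps $t_i=G_p(i)$. The system makes an *error on $p$* at $n$ if its value on this record differs from the $n$th bit of $p$.

**Definition 3.** $\Lambda$ is *universal* if it makes finitely many errors on every generator. It has an *error bound* if, for some total recursive $\beta$, it makes at most $\beta(|p|)$ errors on every generator $p$. Let $\mathcal U(r)$ be the class of sets which compute a universal system for $r$, and $\mathcal B(r)$ the class of sets which compute one with an error bound.

As in [13], a learning system has to be total, and our lower bounds use this. The systems of [13] return rational probabilities, and the probability given to the whole true continuation must tend to 1. A bit-valued system with finitely many errors has this property. Conversely, rounding a system with this property leaves finitely many errors. So both conventions give the same classes $\mathcal U(r)$.

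The following variant of the weighted majority algorithm of N. Littlestone and M. K. Warmuth [5] lets us treat each program separately.

**Lemma 1.** *Let $E_w$, $w\in\{0,1\}^*$, be learning systems for $r$, uniformly recursive in $A$. There is an $A$-recursive system $\Lambda$ with the following property. If $E_w$ makes at most $k$ errors on a generator, then the number $m$ of errors of $\Lambda$ on this generator is finite and satisfies*
$$m\le |w|+2\log(|w|+2)+2k\log(m+1)+2 .$$

**Proof:** Give $E_w$ the initial weight $2^{-|w|}/((|w|+1)(|w|+2))$. These weights sum to 1, and those with $|w|>4^i$ sum to less than $4^{-i}$. After $i-1$ errors, $\Lambda$ follows the weighted majority of the $E_w$ with $|w|\le4^i$. At its $i$th error, the weight of every $E_w$ which shares this error is multiplied by $\eta_i=(i+1)^{-2}$. A record determines all earlier records and outcomes, so $\Lambda$ is total and $A$-recursive.

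Let $W_i$ be the total weight after $i$ errors. The weight sharing the $i$th error is at least $(W_{i-1}-4^{-i})/2$. Hence
$$2^iW_i\le(1+\eta_i)\,2^{i-1}W_{i-1}+2^{-i}.$$
Since $\prod_i(1+\eta_i)<2$, we get $W_m\le4\cdot2^{-m}$ whenever $m$ errors have occurred. At that point $E_w$ has weight at least $2^{-|w|}(|w|+2)^{-2}(m+1)^{-2k}$. This gives the inequality, which only finitely many $m$ satisfy. □

We call the $E_w$ *experts*. To prove $A\in\mathcal U(r)$, it is enough to give uniformly $A$-recursive experts such that $E_p$ makes finitely many errors on $p$ whenever $p$ is a generator. Strings which are not programs get the constant expert 0. If the number of errors is recursively bounded in $p$, then $A\in\mathcal B(r)$. If it is $O(\log|p|)$, then $\Lambda$ makes at most $|p|+O(\log^2|p|)$ errors.

## 4 Question-driven Learning Systems

The expert $E_p$ cannot simply run $p$, because $p$ may stall. A time stamp, however, certifies that $p$ has reached a certain point. We now use this to confine the effect of stalling to finitely many questions per program.

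### 4.1 Tracks and Questions

**Definition 4.** A *question system* consists of a recursive set $Q\subseteq\mathbf N$, recursive functions assigning to each $q\in Q$ a *column* $e\in\mathbf N$ and an explicitly listed finite set $\mathrm{Ans}(q)\ne\emptyset$, and a partial recursive function $\psi$ with $\psi(q)\in\mathrm{Ans}(q)$ whenever it is defined. We require that each column contains at most one *unanswered* question, that is, one with $\psi(q)$ undefined.

Let $r$ have type 1 or 2. We split the positive integers into finitely many *tracks*. Each track is a recursive sequence of nonempty finite intervals $B_0<B_1<\cdots$, its *blocks*, such that
$$r(\min B_j)\ge\max B_{j-1},\qquad\text{where }\max B_{-1}:=0. \tag{1}$$

- For type 1, let $d$ bound the delay. Take the $d$ tracks $B_j=\{a+jd\}$, where $a=1,\dots,d$.
- For type 2, let $k_0=0$ and let $k_{i+1}$ be the least $k>k_i$ with $r(k)\ge k_i$. The intervals $(k_i,k_{i+1}]$ with even $i$ form one track, and those with odd $i$ form another.

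The *questions of $r$* are the tuples $q=(p,a,j,t)$, where $p$ is a program, $a$ is a track with blocks $B_0,B_1,\dots$, and $t=G_p(\max B_{j-1})<\infty$. The possible answers are the strings of length $|B_j|$. The answer $\psi(q)$ is the string which $p$ prints at the positions $B_j$, if it gets that far. The column of $q$ is $(p,a)$, and we number the columns in order of $|p|$.

A column has at most one question for each $j$, and the existence of this question implies that the earlier ones are answered. So this is a question system. For type 1, each question has two possible answers.

Suppose that $E_p$ has to predict bit $n$, which lies in block $B_j$ of track $a$. It runs $p$ for $t_{r(n)}$ steps. If $\max B_{j-1}$ bits appear, it has found a question $(p,a,j,t)$, the *current question*. By (1), this always succeeds on the records of $p$ itself. If it fails, the expert predicts 0. It remains to construct weak oracles which answer questions well.

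### 4.2 Guessing the Answers

An *order* is a nondecreasing unbounded recursive function from $\mathbf N$ to $\mathbf N$. An *assignment* is a partial function $h$ on $Q$ with $h(q)\in\mathrm{Ans}(q)$. Let $\mathrm{err}(h)$ be the function which counts, for each column $e$, the questions at which $h$ and $\psi$ are defined and different. Inequalities between such functions are meant pointwise. For a Turing functional $\Phi$, we write $\Phi^h(n){\downarrow}$ if the computation halts and consults only questions in $\mathrm{dom}\,h$.

The next proof is a fusion argument in the tradition of [4, 6]. Its additional ingredient is a budget for the errors in each column.

**Lemma 2.** *For every question system and every order $f$, there is a total assignment $H$ with $\mathrm{err}(H)\le f$ which is hyperimmune-free and computes no DNR function. If each question has at most two possible answers, $H$ can also be made recursively traceable.*

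**Proof:** A *condition* is a pair $(h,b)$, where $h$ is a recursive assignment with recursive domain and $b$ is an order. Put
$$[h,b]=\{H\supseteq h : H\text{ is a total assignment and }\mathrm{err}(H\setminus h)\le b\}.$$
This is a nonempty closed subset of the compact space of total assignments. We say that $(h',b')$ *extends* $(h,b)$ if $h'\supseteq h$ and $\mathrm{err}(h'\setminus h)+b'\le b$. In this case $[h',b']\subseteq[h,b]$.

Starting from $(\emptyset,f)$, we extend twice for each functional $\Phi$, as described below. Any $H$ in the intersection of the resulting closed sets will satisfy the lemma.

Errors cannot be counted effectively, so we need a substitute. For an order $c$, call a finite assignment $\tau$ *certified for $c$* if, in each column $e$, all but at most $c(e)$ questions $q\in\mathrm{dom}\,\tau$ satisfy $\psi(q){\downarrow}=\tau(q)$. This property is r.e., and it implies $\mathrm{err}(\tau)\le c$. Let $Z(c)$ be the finite set of unanswered questions in the columns with $c(e)=0$. Since each column has at most one unanswered question, we have:
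$$\text{if }\mathrm{err}(\tau)\le c\text{ and }\mathrm{dom}\,\tau\cap Z(c)=\emptyset,\text{ then }\tau\text{ is certified for }2c. \tag{2}$$

*First extension: $\Phi^H$ is not DNR.* Given $(h,b)$, put $c=\lfloor b/4\rfloor$. Assigning values to unanswered questions creates no errors, so we may assume $Z(c)\subseteq\mathrm{dom}\,h$.

Let $\theta(x)$ search for a finite $\tau$ outside $\mathrm{dom}\,h$ which is certified for $2c$ and satisfies $\Phi^{h\cup\tau}(x){\downarrow}$, and return this value. Let $x$ be an index of $\theta$. If $\theta(x)$ finds $\tau$, pass to $(h\cup\tau,c)$, where $\Phi^H(x)=\varphi_x(x)$ holds throughout. Otherwise pass to $(h,c)$. By (2), $\Phi^H(x)$ diverges for all $H\in[h,c]$.

*Second extension: $\Phi^H$ is partial or traced.* Let $(h,b)$ now denote the current condition. If some extension makes $\Phi^H(n)$ diverge throughout, for some fixed $n$, we take it. So assume the contrary:

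> $(*)$ For every extension $(h',b')$ and every $n$, there is a finite $\pi$ outside $\mathrm{dom}\,h'$ with $\mathrm{err}(\pi)\le b'$ and $\Phi^{h'\cup\pi}(n){\downarrow}$.

Put $c=\lfloor b/4\rfloor$ and $c_v=\lfloor b/2^{v+4}\rfloor$ for $v\ge0$, so that $\sum_v2c_v\le b/4$. Let $z_v$ be the number of $e$ with $c_v(e)=0$, and let
$$n_v=v+2^{z_0+\dots+z_v}.$$
These numbers are recursive in $v$, and $n_v$ is strictly increasing.

We effectively construct finite assignments $\tau_v$ and finite sets $O_v$ of questions which are left open. The sets $\mathrm{dom}\,h$, $\mathrm{dom}\,\tau_v$ and $O_v$, for $v\ge0$, will be pairwise disjoint. Write $h_{-1}=h$, $h_v=h_{v-1}\cup\tau_v$ and $O_{\le v}=O_0\cup\dots\cup O_v$. At stage $v$ we search for $\tau_v$ and $O_v$ such that:

(a) every question $q\le v$ lies in $\mathrm{dom}\,h_v\cup O_{\le v}$;

(b) $|O_v|\le z_v$, and $\tau_v$ is certified for $2c_v$;

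(c) for every assignment $\rho$ with domain $O_{\le v}$, either $\mathrm{err}(\rho)\not\le c$, or $\Phi^{h_v\cup\rho}(n){\downarrow}$ for all $n\in[n_v,n_{v+1})$.

These requirements are r.e., so we only have to show that they can be met. Take for $O_v$ the elements of $Z(c_v)$ which are neither assigned nor open so far. List the pairs $(\rho,n)$ from (c) with $\mathrm{err}(\rho)\le c$, and let $M\ge1$ be their number. We treat them in turn, each time adding a finite piece with error at most $\lfloor c_v/M\rfloor$. If $\tau$ is the union of the pieces chosen so far and $(\rho,n)$ is the next pair, then
$$\bigl(h_{v-1}\cup\tau\cup\rho,\ \lfloor c_v/M\rfloor\bigr)$$
extends $(h,b)$. Indeed, its new errors and its budget add up to at most $\sum_{i\le v}2c_i+c\le b$. So $(*)$ provides a piece which makes the computation for $(\rho,n)$ converge, and this piece avoids $O_{\le v}$.

After the last pair, give each remaining question $q\le v$ outside $O_{\le v}$ its correct answer, or any answer if it is unanswered. The resulting $\tau_v$ has error at most $c_v$ and avoids $Z(c_v)$. By (2) it is certified for $2c_v$. Hence the search ends, although possibly with another pair $\tau_v,O_v$.

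By (a), $h_\infty=\bigcup_vh_v$ is recursive and has a recursive domain. By (b), $(h_\infty,c)$ extends $(h,b)$, and we pass to this condition. For $n\in[n_v,n_{v+1})$, let $T(n)$ be the set of values $\Phi^{h_v\cup\rho}(n)$ found while verifying (c). If $H\in[h_\infty,c]$, then its restriction $\rho$ to $O_{\le v}$ has $\mathrm{err}(\rho)\le c$. Therefore $\Phi^H(n)\in T(n)$.

If $\Phi^H$ is total, its finitely many values below $n_0$ can be added as singletons. Then $\max T(n)$ is a recursive majorant. If all questions have at most two answers, we also have $|T(n)|\le2^{z_0+\dots+z_v}\le n$ for $n\in[n_v,n_{v+1})$. □

### 4.3 Listing the Answers

One wrong guess about a long block may cause many prediction errors. To obtain an error bound for type 2, we replace guesses by short lists.

A *list assignment* $X$ maps questions $q$ to nonempty subsets of $\mathrm{Ans}(q)$. A total $X$ is *correct* if $\psi(q)\in X(q)$ for every answered $q$. The *excess* $\mathrm{exc}(X)$ maps each column to the sum of $|X(q)|-1$ over its questions in $\mathrm{dom}\,X$. We write $X\sqsubseteq Y$ if $X(q)\subseteq Y(q)$ for all $q\in\mathrm{dom}\,Y$. The next proof adapts the forcing used in [2] to obtain a compression function for prefix complexity which is not PA.

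**Lemma 3.** *For every question system and every order $f$, there is a correct list assignment $X$ with $\mathrm{exc}(X)\le f$ which is not PA.*

**Proof:** A condition is now a triple $(\sigma,\mathcal P,b)$ with the following properties.

- $\sigma$ is a recursive list assignment with recursive domain, and $b$ is a recursive function tending to infinity.
- $\mathcal P$ is a $\Pi^0_1$ class of correct list assignments extending $\sigma$.
- $\mathcal P$ is upward closed: if $X\in\mathcal P$ and $X\sqsubseteq Y$ for a total $Y$ extending $\sigma$, then $Y\in\mathcal P$.
- $\mathcal P$ contains a *witness* $W$, meaning that $\mathrm{exc}(W)\le b$ and $\mathrm{exc}(W)$ is a bounded function.

The *members* of the condition are the $X\in\mathcal P$ with $\mathrm{exc}(X)\le b$. They form a nonempty compact set. We start with $\sigma=\emptyset$, the class of all correct list assignments, and $b=f$. A correct assignment of singletons is a witness. Given $\Phi$, it suffices to shrink the set of members so that $\Phi^X$ is never a $\{0,1\}$-valued DNR function.

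Let $W$ be a witness, with $\mathrm{exc}(W)\le k$ for a constant $k$. Choose $e_0$ such that $b(e)\ge3k+1$ for all $e\ge e_0$. In each column, $W(q)=\{\psi(q)\}$ holds with finitely many exceptions. So the restriction of $W$ to the columns below $e_0$ is recursive. Add it to $\sigma$ and restrict $\mathcal P$ accordingly.

Let $b'(e)=b(e)$ for $e<e_0$, and $b'(e)=b(e)-k$ otherwise. Call a finite list assignment $\tau$ *permitted* if it is compatible with $\sigma$ and $\mathrm{exc}(\tau)\le b'$. For $x\in\mathbf N$ and $i\in\{0,1\}$, put
$$\mathcal P_{x,i}=\{X\in\mathcal P:\text{ no permitted }\tau\text{ has }X\sqsubseteq\tau\text{ and }\Phi^\tau(x){\downarrow}=i\},$$
$$\mathcal C_{x,i}=\{X\in\mathcal P_{x,i}:\mathrm{exc}(X)\le k\}.$$
These classes are uniformly $\Pi^0_1$, and each $\mathcal P_{x,i}$ is upward closed.

Suppose first that for some $x$ there are $X_0\in\mathcal C_{x,0}$ and $X_1\in\mathcal C_{x,1}$. Their pointwise union $W'$ lies in $\mathcal P_{x,0}\cap\mathcal P_{x,1}$. At an answered question the two lists share an element, and a column has at most one other question. Hence $\mathrm{exc}(W')\le2k+1$. On the columns below $e_0$, $W'$ agrees with $W$. So $W'$ is a witness for the condition $(\sigma,\mathcal P_{x,0}\cap\mathcal P_{x,1},b')$. Every finite part of a member $X$ of this condition is permitted. Therefore $\Phi^X(x)$ is neither 0 nor 1.

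Otherwise, for every $x$ one of the classes $\mathcal C_{x,i}$ is empty. By compactness, we can find such an $i=i(x)$ recursively. Let $x$ be an index of this recursive function. Since $W\notin\mathcal C_{x,i(x)}$, there is a permitted $\tau$ with $W\sqsubseteq\tau$ and $\Phi^\tau(x)=i(x)=\varphi_x(x)$.

Overwrite $W$ by $\tau$ to get $W'\in\mathcal P$. This is a finite change which leaves the columns below $e_0$ untouched. On the other columns, $\mathrm{exc}(W')\le b'+k=b$. So $W'$ is a witness for
$$(\sigma\cup\tau,\ \{X\in\mathcal P:X\text{ extends }\tau\},\ b).$$
All members of this condition satisfy $\Phi^X(x)=\varphi_x(x)$. □

## 5 Clock-Delay Theorem

We need one more notion. A finite interval $I$ of positions is *blind* for $r$ if $r(\max I)<\min I$. While the bits of a blind interval are predicted, only stamps of earlier bits are available. A schedule of type 1 has blind singletons arbitrarily far out. A schedule of type 2 has blind intervals of every length arbitrarily far out.

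**Clock-Delay Theorem:** *The classes $\mathcal U(r)$ and $\mathcal B(r)$ depend only on the type $i$ of the schedule $r$. Writing them as $\mathcal U_i$ and $\mathcal B_i$, we have*
$$\mathcal U_0\supsetneq\mathcal U_1\supsetneq\mathcal U_2\supsetneq\mathcal U_3,\qquad \mathcal B_0\supsetneq\mathcal B_1\supsetneq\mathcal B_2\supsetneq\mathcal B_3 .$$
*More precisely:*

*(i) $\mathcal U_0=\mathcal B_0$ contains every set.*

*(ii) $\mathcal U_1$ contains no recursive set, but $\mathcal B_1$ contains a recursively traceable set.*

*(iii) $\mathcal U_2$ contains no recursively traceable set, but it contains a hyperimmune-free set which computes no DNR function.*

*(iv) Every set in $\mathcal B_2$ computes a DNR function, but some set in $\mathcal B_2$ is not PA.*

*(v) $\mathcal U_3$ consists of the sets which are high or PA, and $\mathcal B_3$ consists of the PA sets.*

*Moreover, the error bound $|p|+O(\log^2|p|)$ is attained with a recursively traceable oracle for each schedule of type 1, and with an oracle which is not PA for each schedule of type 2. The implied constant may depend on the schedule.*

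**Proof:** We proceed in four steps. The first compares schedules, the second constructs weak oracles, the third gives lower bounds for types 1 and 2, and the fourth treats type 3.

*Step 1: Only the type matters.* If $r$ has type 0, let $E_p$ run $p$ for $t_{r(n)}$ steps and predict the $n$th bit if it appears, and 0 otherwise. Its number of errors on a generator $p$ is bounded by a constant. By Lemma 1, this proves (i).

Now let the type of $r$ be positive and at most the type of $r'$, and let $\Lambda'$ be universal for $r'$. We construct $\Lambda'$-recursive experts for $r$.

Suppose that $r'$ is bounded by $k$. Let $p'$ print $0^k$ and then the output of $p$. The first $k$ stamps of $p'$ can be computed from $p$, even if $p$ stalls. Given the observed bits $x$, the expert $E_p$ applies $\Lambda'$ to $0^kx$ and the required stamps of $p'$. If $p$ is a generator, $E_p$ makes at most as many errors on $p$ as $\Lambda'$ makes on $p'$.

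Otherwise both types are 1 or 2. For each track $a$ of $r$, with blocks $B_j$, choose recursively intervals $I_0<I_1<\cdots$ which are blind for $r'$ and satisfy $|I_j|=|B_j|$. This is possible because either all blocks are singletons or $r'$ has type 2. Let $p_a$ copy the bits of $p$ at $B_j$ to the positions $I_j$ and print zeros elsewhere. It runs $p$ only as far as the current bit requires.

Suppose that $E_p$ has found the current question $(p,a,j,t)$. Then $p$ completes the blocks before $B_j$, so $p_a$ prints all its bits before $I_j$. The expert computes these bits and their stamps by simulation, and appends the bits of $B_j$ observed so far. As $I_j$ is blind, it now has a complete record for the position of $I_j$ which corresponds to the current position of $B_j$. It returns the value of $\Lambda'$ on this record. If $p$ is a generator, the errors of $E_p$ on $p$ correspond injectively to errors of $\Lambda'$ on the finitely many generators $p_a$.

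The programs $p'$ and $p_a$ are computed from $p$, so error bounds are preserved in both cases. Lemma 1 gives $\mathcal U(r')\subseteq\mathcal U(r)$ and $\mathcal B(r')\subseteq\mathcal B(r)$. Hence the classes depend only on the type and decrease with it.

*Step 2: Weak oracles.* Let $r$ have type 1 or 2, and consider its questions. Give column $(p,a)$ the budget $f=\lfloor\log(|p|+1)\rfloor$. This defines an order.

Take $H$ from Lemma 2, and let $E_p$ predict according to $H(q)$, where $q$ is the current question. On a generator $p$, the errors of $E_p$ are confined to $O(\log|p|)$ blocks. For type 2, this proves the second half of (iii). For type 1, the blocks are singletons and $H$ is recursively traceable. So Lemma 1 proves the second half of (ii), with the stated error bound.

For type 2, we can also take $X$ from Lemma 3. Let $E_p$ follow the first string in $X(q)$ which agrees with the part of the block observed so far, and predict 0 if there is none. On a generator $p$ the true block is in the list, and each error eliminates another string. So there are at most $|X(q)|-1$ errors in this block, and $O(\log|p|)$ in total. This proves the second half of (iv), again with the stated error bound.

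*Step 3: Lower bounds.* Let $r(n)=n-1$, and let $\Lambda$ be recursive. A program can compute its own next record, apply $\Lambda$, and print the other bit. It is a generator on which $\Lambda$ always errs. This completes (ii).

Now let $r$ have type 2, and let $\Lambda$ be recursive in a recursively traceable set. For each $e$ we define a program $p_e$ which works in rounds. Suppose that a round begins after $n$ bits.

1. The program computes $z=\langle e,n,G_{p_e}(n)\rangle$ and the first blind interval $I$ of length $z+1$ beyond $n$.
2. It prints zeros up to position $\min I-1$.
3. It computes $\varphi_e(z)$ and reads the result as a finite set of strings.
4. It prints at $I$ the least string of length $z+1$ outside this set, which ends the round.

If item 3 or 4 cannot be carried out, the program stalls.

It is decidable whether a number $z=\langle e,n,t\rangle$ belongs to a round of $p_e$. First check that $G_{p_e}(n)=t$, and then reconstruct the boundaries of the rounds from the first $n$ stamps. If $z$ belongs to a round, then item 2 of this round is completed, so all bits and stamps before $I$ can be computed. Let $F(z)$ be the string which $\Lambda$ predicts at $I$ when each of its predictions is fed back as the observed bit. Since $I$ is blind, this needs no further stamps. For all other $z$, let $F(z)$ be the empty string.

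The function $F$ is total and recursive in $\Lambda$. So it has a recursive trace $T$ with $|T(z)|\le z+1<2^{z+1}$. If $e$ is an index of $T$, then $p_e$ completes every round, and in each round it prints a string different from $F(z)$. At the first difference $\Lambda$ errs. Hence $\Lambda$ is not universal, which completes (iii).

Next suppose that a system $\Lambda$ for a schedule of type 2 has the error bound $\beta$. For each $x$, let $p_x$ compute $k=\beta(|p_x|)$ and the first blind interval $I$ of length $k+1$. It prints zeros up to position $\min I-1$. If $\varphi_x(x)$ then turns out to be a string of length $k+1$, it prints this string, followed by zeros forever.

Let $F(x)$ be the string at $I$ on which $\Lambda$ would err at every position, after the initial zeros of $p_x$. Since $I$ is blind, $F$ is total and recursive in $\Lambda$. If $F(x)=\varphi_x(x)$, then $p_x$ is a generator causing more than $k$ errors, which is impossible. So $F$ is DNR, which completes (iv).

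*Step 4: No clock.* Let $r=0$. Given a universal $\Lambda$, extend each finite string to an infinite sequence by following the predictions of $\Lambda$. The resulting list contains all recursive sequences. Conversely, the members of any such list can serve as experts in Lemma 1. So (F1) describes $\mathcal U_3$.

A PA set computes a total extension of the function which maps $(p,n)$ to the $n$th bit of $p$. This gives experts without errors, so the set lies in $\mathcal B_3$.

For the converse we follow the case distinction of [2, Proposition 2.8]. Let $\Lambda$ have the error bound $\beta$. Consider the recursive tree of strings $y_0\dots y_{v-1}$ such that $y_x\ne\varphi_x(x)$ whenever $x<v$ and $\varphi_x(x)$ halts within $v$ steps. Its paths are the $\{0,1\}$-valued DNR functions.

Suppose that for some $k$, every level has a node on which $\Lambda$ makes at most $k$ errors. By König's lemma, $\Lambda$ makes at most $k$ errors on some path. This path is recursive in $\Lambda$, so $\Lambda$ is PA.

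Otherwise $\Lambda$ computes, for each $k$, a level $d(k)$ from which on all nodes cause more than $k$ errors. Let $p_e$ wait for $\varphi_e(e)$ to halt. If this takes $v$ steps, it prints a node of level $v$ and then zeros forever. In that case $p_e$ is a generator, so $v<d(\beta(|p_e|))$. Thus $\Lambda$ computes $\emptyset'$ and is again PA. This proves (v).

Statements (i) to (v) show that all the inclusions are strict. □

For example, a stamp which is one bit late at the powers of two, and punctual elsewhere, is exactly as harmful as a constant delay of a million bits. A delay of about $\log n$ is exactly as harmful as having to wait for the $n$th stamp until a position given by the Ackermann function of $n$.

## 6 Learnability and Enumerable Oracles

The oracle of Lemma 2 succeeds without dominating the running times of the generators. We now show that an r.e. oracle cannot do this. For r.e. oracles, all classes have exact descriptions.

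**Enumerable Oracle Theorem:** *For an r.e. set $A$, membership in $\mathcal U_i$ and $\mathcal B_i$ is equivalent to the following conditions.*

| type $i$ | $A\in\mathcal U_i$ | $A\in\mathcal B_i$ |
|---|---|---|
| 0 | always | always |
| 1 | $A$ is high | $A$ is superhigh |
| 2 | $A$ is high | $A\equiv_T\emptyset'$ |
| 3 | $A$ is high | $A\equiv_T\emptyset'$ |

**Proof:** The first row is (i). The last two entries on the right follow from (iv), (v) and (F2). High sets lie in $\mathcal U_3$, and hence in every $\mathcal U_i$. It remains to prove the two necessary conditions for type 1, and that superhighness is sufficient. We use $r(n)=n-1$.

*Necessity.* Let $\Lambda=\Phi^A$ be universal, and let $(A_v)$ be a recursive enumeration of $A$. For each record $z$, the set $A$ computes a stage $d(z)$ such that, for all $v\ge d(z)$, the computation $\Phi^{A_v}(z)$ returns $\Lambda(z)$ within $v$ steps.

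The program $p_e$ produces its $n$th bit as follows. It computes its own $n$th record $z$. It searches for a stage $v$ such that within $v$ steps $\varphi_e(n)$ halts and $\Phi^{A_v}(z)$ returns a bit. Then it prints the other bit. The search ends iff $\varphi_e(n)$ is defined. So $p_e$ is a generator iff $e$ belongs to the $\Pi^0_2$-complete set
$$\mathrm{Tot}=\{e:\varphi_e(n){\downarrow}\text{ for all }n\ge1\}.$$

Let $L_e$ be the set of $n\ge1$ such that $p_e$ prints at least $n-1$ bits and $\varphi_e(n)$ does not halt within $d(z)$ steps, where $z$ is the $n$th record of $p_e$. Let $D_e=\{n\in L_e:\varphi_e(n){\downarrow}\}$. Both sets are uniformly r.e. in $A$.

For $n\in D_e$, the search ends at a stage beyond $d(z)$, so $\Lambda$ errs at $n$. Hence $e\in\mathrm{Tot}$ implies that $L_e=D_e$ and that this set is finite. If $e\notin\mathrm{Tot}$, then the least $n\ge1$ with $\varphi_e(n)$ undefined lies in $L_e\setminus D_e$. Therefore
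$$e\in\mathrm{Tot}\iff\exists k\ \bigl(|L_e|\le k\ \text{ and }\ |D_e|\ge k\bigr).$$
For fixed $k$, the condition is decided by two queries to $A'$. So $\mathrm{Tot}$ is r.e. in $A'$. Its complement is r.e. in $\emptyset'$, hence also in $A'$, and thus $A$ is high. If $\Lambda$ has the error bound $\beta$, we may restrict the quantifier to $k\le\beta(|p_e|)$. This is a truth-table reduction, so $A$ is superhigh.

*Sufficiency.* Let $A$ be r.e. and superhigh. Evaluate the truth-table reduction of $\emptyset''$ to $A'$ on an $A$-recursive enumeration of $A'$. This gives an $A$-recursive function $\gamma(i,v)\in\{0,1\}$ which converges to $\emptyset''(i)$ with at most $\alpha(i)$ changes, where $\alpha$ is recursive.

We construct sets $V_p$, uniformly r.e. in $A$ and of recursively bounded size, such that $m\in V_p$ whenever $p$ prints exactly $m$ bits. The method is the one which shows that superlow r.e. sets are jump traceable, see [8]. Given $p$ and $i$, start at stage $v=0$ and repeat the following cycle.

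1. Advance $v$ until $\gamma(i,v)=0$. *Mark* the number $m$ of bits which $p$ prints within $v$ steps.
2. Advance $v$ until $p$ has printed more than $m$ bits. If $\gamma(i,v)=1$ is seen during this wait, put $m$ into $V_p$ at once.

Consider the statement that $p$ prints exactly $m$ bits for some number $m$ which is eventually marked. Since $A\le_T\emptyset'$, it is r.e. in $\emptyset'$, uniformly in $p$ and $i$. By the relativized recursion theorem with parameters, we can choose $i=i(p)$ recursively so that the statement is equivalent to $i\in\emptyset''$.

Each element of $V_p$ accounts for a separate change of $\gamma(i,\cdot)$ from 0 to 1. Hence $|V_p|\le\alpha(i(p))$. The first wait always ends. Otherwise $\gamma$ would converge to 1, although $p$ has passed all marked numbers. If $p$ prints exactly $m$ bits, only finitely many cycles are completed, so the process finally remains in the second wait with $m$ marked. Then the statement is true, $\gamma$ converges to 1, and $m$ enters $V_p$.

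To predict bit $n$, the expert $E_p$ runs $p$ for $t_{n-1}$ steps. If fewer than $n-1$ bits appear, it predicts 0. Otherwise it waits until $p$ prints bit $n$ or $n-1$ enters $V_p$. One of these events must occur. It predicts the printed bit in the first case and 0 in the second. On a generator $p$ it makes at most $|V_p|$ errors, so Lemma 1 gives $A\in\mathcal B_1$. □

By (F3), some r.e. set lies in $\mathcal U_3$ but not in $\mathcal B_1$. So none of $\mathcal U_1,\mathcal U_2,\mathcal U_3$ equals any of $\mathcal B_1,\mathcal B_2,\mathcal B_3$. Together with the clock-delay theorem, this shows that Definition 3 produces exactly seven classes of oracles.

## 7 Conclusion

Our results refine the diagnosis of [13] that the incomputability of induction comes from ignorance of the generator's running time. Ignorance of the time spent on the current bit already makes an oracle necessary. The need for a high or PA oracle arises only when almost all stamps are withheld forever. In that case an error bound requires exactly the power to find paths through infinite recursive binary trees, which is the power supplied by weak König's lemma. Any schedule which eventually delivers every stamp lowers this requirement, while Solomonoff's error bound is kept up to a term of lower order.

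We have separated the classes of types 1 and 2 and described their r.e. members. We do not know whether they can be characterized, on all Turing degrees, by previously studied properties of oracles. Probabilistic generators are also left open.

## References

1. L. Fortnow, W. Gasarch, S. Jain, E. Kinber, M. Kummer, S. Kurtz, M. Pleszkoch, T. Slaman, R. Solovay, and F. Stephan. Extremes in the degrees of inferability. *Annals of Pure and Applied Logic*, 66:231–276, 1994.
2. N. Greenberg, J. S. Miller, and A. Nies. Highness properties close to PA-completeness. *Israel Journal of Mathematics*, 244, 2021. Numbering as in arXiv:1912.03016.
3. C. G. Jockusch. Degrees in which the recursive sets are uniformly recursive. *Canadian Journal of Mathematics*, 24:1092–1099, 1972.
4. A. H. Lachlan. Solution to a problem of Spector. *Canadian Journal of Mathematics*, 23:247–256, 1971.
5. N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.
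6. W. Miller and D. A. Martin. The degrees of hyperimmune sets. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 14:159–166, 1968.
7. J. Mohrherr. A refinement of low$_n$ and high$_n$ for the r.e. degrees. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 32:5–12, 1986.
8. A. Nies. *Computability and Randomness.* Oxford University Press, 2009.
9. H. Papazov and N. Flammarion. Learning algorithms in the limit. arXiv:2506.15543, 2025.
10. H. Putnam. "Degree of confirmation" and inductive logic. In P. A. Schilpp, editor, *The Philosophy of Rudolf Carnap*, pages 761–783. Open Court, 1963.
11. R. J. Solomonoff. A formal theory of inductive inference, parts I and II. *Information and Control*, 7:1–22 and 224–254, 1964.
12. S. A. Terwijn and D. Zambella. Computational randomness and lowness. *Journal of Symbolic Logic*, 66:1199–1205, 2001.
13. J. Zimmermann and A. B. Cremers. Making Solomonoff induction effective or you can learn what you can bound. In *How the World Computes (CiE 2012)*, volume 7318 of *Lecture Notes in Computer Science*. Springer, 2012.
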